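# Tight Rates for Decentralized Primal Averaging with Quasi-Global Momentum on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized Primal Averaging (DPA), due to Ghaderyan and Werner, trains a model over a network by combining primal averaging with quasi-global momentum. Its existing nonconvex guarantee needs a momentum parameter smaller than the spectral gap $\rho$, and gives linear speedup over $n$ agents after order $n^3/\rho^6$ iterations. We replace the momentum restriction by the exact stability condition. We then show that a joint tuning of momentum and averaging makes the error due to data heterogeneity decay as $T^{-6/7}$, whereas the earlier parameter range yields $T^{-2/3}$. Linear speedup now begins after $O(\min\{n^{7/5}\rho^{-8/5},\,n^{5/3}\rho^{-4/3}\})$ iterations. For $\rho\gg n^{-4/9}$ this improves on $O(n^{5/3}/\rho)$, the best published bound we know for any single-loop method. On vertex-transitive networks we prove a matching lower bound for DPA with any learning rate, any momentum and any nonincreasing coefficient schedules. DPA also attains linear speedup with no bound on heterogeneity, although it tracks no gradients. Finally, we extend the upper bounds to the one-round variant DPA-1G and to time-varying networks.

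## 1 Introduction

In decentralized learning, $n$ agents minimize the average of their local losses while exchanging messages only with their neighbors. After enough iterations, decentralized SGD (DSGD) reaches the rate $O(1/\sqrt{nT})$ of centralized mini-batch SGD [2, 3]. The number of iterations needed for this is the *transient time*. We express it through $n$ and the spectral gap $\rho$, treating the other problem parameters as constants.

Heterogeneous data lengthen the transient time. Different local gradients keep the local models apart by a distance proportional to the learning rate. For DSGD this adds a term of order $(\rho T)^{-2/3}$ to the bound on the squared gradient norm [3, 4].

Ghaderyan and Werner [1] proposed DPA for this setting and reported large gains in test accuracy. Their main theorem shows no advantage over DSGD, however. It also requires the momentum parameter to satisfy $\beta_1\le\rho/11$. On their 16-agent ring this means $\beta_1<0.005$, while their experiments use $\beta_1\ge0.9$. They leave open a weaker momentum condition, the analysis of DPA-1G, and the treatment of time-varying networks.

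We address these three questions and determine the best rate of DPA, without changing the algorithm. Let $h$ be the normalized step size of the network average. Quasi-global momentum amplifies the motion of the average but not the steady disagreement between agents, which saves one factor of $h$. Gossiping the averaged models saves a second factor, and it suppresses the oscillation that momentum creates on sparse graphs. The disagreement between gradient-evaluation points is then of order $h^3$ instead of $h$.

### 1.1 Contributions

- **Exact momentum condition.** DPA and DPA-1G converge whenever $(2-\beta_2)(1+\lambda_n)+2\beta_1\beta_2\lambda_n>0$, where $\lambda_n$ is the smallest eigenvalue of the mixing matrix. If this quantity is negative, the iterates can diverge for every learning rate (Theorem 1).
- **A faster rate.** With horizon-dependent parameters, the heterogeneity term is $O(T^{-6/7})$, and no network-dependent term involves the gradient noise (Theorem 2).
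- **A matching lower bound.** On vertex-transitive networks and for small target errors, the resulting iteration complexity is tight for DPA in every problem parameter, up to absolute constants (Theorem 3 and Corollary 2).
- **Weaker assumptions.** Without bounded heterogeneity, the transient time is $O(n^2/\rho^2)$ (Theorem 4). The exponent $6/7$ persists for time-varying, possibly nonsymmetric, mixing matrices (Theorem 5).

### 1.2 Related work

The table compares single-loop methods, which use a constant number of samples and communication rounds per update.

| Method | Transient time | Assumption on the local losses besides smoothness |
|---|---|---|
| DSGD [3], QG-DSGDm [5] | $n^3/\rho^4$ | bounded heterogeneity |
| DPA, as analyzed in [1] | $n^3/\rho^6$ | bounded heterogeneity |
| Exact diffusion [6] | $n^3/\rho^2$ | none |
| DSMT [7] | $n^{5/3}/\rho$ | each $f_i$ bounded below |
| DPA and DPA-1G, Theorem 2 | $\min\{n^{7/5}\rho^{-8/5},\,n^{5/3}\rho^{-4/3}\}$ | bounded heterogeneity |
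| DPA and DPA-1G, Theorem 4 | $n^2/\rho^2$ | none |

DSMT combines momentum tracking with accelerated gossip, and the recent account in [8] still reports its transient time as the shortest. Theorem 2 improves on it when $\rho\gg n^{-4/9}$, for example on expanders and hypercubes. On rings the DSMT bound is smaller ($n^{11/3}$ against $n^{13/3}$), and Theorem 3 shows that this gap is a limitation of DPA itself. Methods with inner gossip loops and large batches are minimax optimal up to logarithms [9, 10], and we do not improve on them.

Quasi-global momentum was introduced by Lin et al. [5], whose theorem also needs $\beta_1=O(\rho)$. Eisen, Dorfman and Levy [11] showed, for convex problems, that gossiping averaged query points reduces disagreement. See [12] for later convex results. Momentum is known to accelerate gossip [13], and it can be arranged so that it does not amplify the heterogeneity bias [14]. With a central server it removes the need for bounded heterogeneity [15].

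Our proofs use the auxiliary iterate of [16, 5, 1] and a small-gain argument in the spirit of [17]. We treat noise through the whole spectrum, as in [4]. The lower bound builds on the chain functions of [18] and the randomized oracle of [19]. Its new ingredient is a link of the chain that switches off while the agents disagree.

## 2 Algorithm and setup

The objective is $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with $n\ge2$. Capital letters denote $d\times n$ matrices with one column per agent. A bar denotes the column average, as in $\bar x_k=\frac1nX_k\mathbf 1$.

### 2.1 Decentralized Primal Averaging

Let $\eta>0$, $\beta_1\in[0,1)$ and $\beta_2\in(0,1]$. Let $a_k\in(0,1]$ and $b_k\in[0,1]$ be deterministic schedules. DPA [1] is the recursion

$$
\begin{aligned}
Z_k&=b_{k+1}Y_k+(1-b_{k+1})X_k,\\
Y_{k+1}&=\bigl(Y_k-\eta(\beta_1U_k+G_k)\bigr)W,\\
U_{k+1}&=(1-\beta_2)U_k+\beta_2(Y_k-Y_{k+1})/\eta,\\
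X_{k+1}&=\bigl((1-a_{k+1})X_k+a_{k+1}Y_{k+1}\bigr)W.
\end{aligned}\tag{1}
$$

Column $i$ of $G_k$ is a stochastic gradient of $f_i$ at $z_i^k$, and $x_i^k$ is the output model of agent $i$. We write $a_{\min}=\inf a_k$, $a_{\max}=\sup a_k$ and $b_{\max}=\sup b_k$.

### 2.2 Variant with one communication round per iteration

DPA-1G has a period $T_x\ge2$. It takes $m=T_x-1$ steps of (1) without multiplying $X$ by $W$. It then spends one round on the last line of (1) alone, with $Y$ and $U$ frozen.

We merge that round with the preceding step, so that $k$ counts gradient evaluations. The first three lines of (1) are unchanged, and

$$
X_{k+1}=\bigl((1-a'_{k+1})X_k+a'_{k+1}Y_{k+1}\bigr)M_k,\qquad
M_k=\begin{cases}W,&m\mid k+1,\\ I,&\text{otherwise.}\end{cases}\tag{2}
$$

In a merged step, two coefficients $a,\tilde a$ combine into $a'=1-(1-a)(1-\tilde a)$. In other steps $a'=a$. Hence $a_{\min}\le a'_k\le\min\{1,2a_{\max}\}$. DPA is the case $m=1$, $a'_k=a_k$. For either method, $T$ steps use at most $2T$ communication rounds.

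### 2.3 Assumptions

The assumptions are those of [1].

**Assumption 1 (Smoothness).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Noise).** Given the past, the agents' stochastic gradients are independent and unbiased, and each has variance at most $\sigma^2$.

**Assumption 3 (Bounded heterogeneity).** For all $x$, $\ \zeta(x)^2:=\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.

**Assumption 4 (Mixing matrix).** $W$ is symmetric and doubly stochastic, with eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. We put $\rho_j=1-|\lambda_j|$ and $\rho=\min_{j\ge2}\rho_j$.

**Assumption 5 (Lower bound).** $f(x_0)-\inf f\le\Delta$, where $0<\Delta<\infty$.

**Assumption 6 (Initialization).** $X_0=Y_0=x_0\mathbf 1^\top$ and $U_0=0$.

## 3 Convergence analysis

We bound the three stationarity measures of [1] together:

$$
\mathcal G_T=\max\Bigl\{\frac1T\sum_{k<T}\mathbb E\|\nabla f(\bar z_k)\|^2,\ \frac1T\sum_{k<T}\mathbb E\|\nabla f(\bar x_k)\|^2,\ \frac1{nT}\sum_{k<T}\sum_{i}\mathbb E\|\nabla f(x_i^k)\|^2\Bigr\}.
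$$

Throughout,

$$
\tilde\eta=\frac{\eta}{1-\beta_1},\qquad h=L\tilde\eta,\qquad\tau=\beta_2(1-\beta_1).\tag{3}
$$

The constants $c>0$ and those hidden in $\lesssim$ are absolute for DPA. For DPA-1G they depend only on $T_x$.

The upper bounds have two ingredients. A descent inequality reduces them to a bound on the consensus error. That error is the output of a linear filter applied to the gradients, and we estimate the filter on each eigenvector of $W$. The proofs are in the appendices.

### 3.1 Bound for all stable momentum parameters

**Theorem 1 (Exact momentum condition).** Consider DPA or DPA-1G with $a_{\min}>0$, under Assumptions 1–6.

(i) Suppose that

$$
(2-\beta_2)(1+\lambda_n)+2\beta_1\beta_2\lambda_n>0.\tag{4}
$$

Then the number $\Gamma=\Gamma(W,\beta_1,\beta_2)$ defined in Appendix A is finite. Put $\kappa=L\eta\Gamma\,(b_{\max}+2ma_{\max}/\rho)$. If $h\le\frac18\min\{\tau,a_{\min}\}$ and $\kappa\le\frac12$, then for all $T\ge1$,

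$$
\mathcal G_T\le\frac{4L\Delta}{hT}+\frac{4h\sigma^2}{n}+32\kappa^2(\zeta^2+\sigma^2).\tag{5}
$$

(ii) Suppose that the left side of (4) is negative and $\zeta>0$. Then there is a noiseless problem satisfying the assumptions on which $X_k$ and $Y_k$ are unbounded for every $\eta>0$.

Taking $\eta$ proportional to $1/\sqrt T$ recovers the rate of [1, Theorem 2]. The coefficient of $h\sigma^2/n$ in [1, Theorem 1] is at least $36/a_{\min}^2$, and here it is $4$.

**Remark 1.** In the notation of [1], $1-\alpha_{u,\rho}^2\le2\beta_2$, so $\mathcal M\ge8\beta_1^2/\delta_\rho$. Their condition $64\mathcal M\le\delta_\rho$ therefore forces $\beta_1\le\rho/11$, which implies (4).

Condition (4) holds for all momentum parameters when $\lambda_n\ge-1/3$. This covers every ring with weights $1/3$. The torus and Dyck graphs of [1] have $\lambda_n=-(1+\sqrt2)/5$ and $\lambda_n=-1/2$. On both, the pair $(\beta_1,\beta_2)=(0.9,0.8)$ used there for rings violates (4). The pairs $(0.9,0.7)$ and $(0.95,0.65)$ that [1] selected for these two graphs satisfy it, each with left side close to $0.06$.

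### 3.2 Main guarantee for the output model

Define

$$
\begin{aligned}
\Lambda&=\min\Bigl\{\Bigl(\sum_{j\ge2}\rho_j^{-2}\Bigr)^{1/4},\Bigl(\sum_{j\ge2}\rho_j^{-3}\Bigr)^{1/5}\Bigr\},\\
\mathcal H_T(\zeta)&=\min\Bigl\{\Bigl(\frac{\zeta}{\rho^2}\Bigr)^{2/7}\Bigl(\frac{L\Delta}{T}\Bigr)^{6/7},\ \Bigl(\frac{\zeta}{\rho}\Bigr)^{2/5}\Bigl(\frac{L\Delta}{T}\Bigr)^{4/5}\Bigr\}.
\end{aligned}\tag{6}
$$

We always have $\rho^{-1/2}\le\Lambda\le\min\{n^{1/4}\rho^{-1/2},\,n^{1/5}\rho^{-3/5}\}$. On rings, $\Lambda$ is of order $\rho^{-1/2}$.

We tie all parameters to $h$, consistently with (3):

$$
\beta_1=1-16h,\qquad\beta_2=\tfrac12,\qquad\eta=\frac{16h^2}{L},\qquad a_k=8h,\qquad0\le b_k\le8h.\tag{7}
$$

**Theorem 2 (Main convergence guarantee).** Let Assumptions 1–6 hold and let $\lambda_n\ge-1/2$. Run DPA or DPA-1G with (7) and $0<h\le c/\Lambda$. Then for all $T\ge1$,

$$
\mathcal G_T\lesssim\frac{L\Delta}{hT}+\frac{h\sigma^2}{n}+\frac{h^6\zeta^2}{\rho^2(\rho+h)^2}.\tag{8}
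$$

With $h$ chosen as in (19),

$$
\mathcal G_T\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\mathcal H_T(\zeta)+\frac{\Lambda L\Delta}{T}.\tag{9}
$$

The condition $\lambda_n\ge-1/2$ can always be met by using $(I+3W)/4$ in place of $W$. This needs no extra communication and at most halves $\rho$.

**Corollary 1 (Linear-speedup regime).** For fixed $L,\Delta,\sigma,\zeta$, the bound (9) is $O(1/\sqrt{nT})$ whenever

$$
T\ge\min\{n^{7/5}\rho^{-8/5},\ n^{5/3}\rho^{-4/3}\}.
$$

### 3.3 Matching lower bound

By (9), $\mathcal G_T\le\epsilon$ after $O(T^\star(\epsilon)+\Lambda L\Delta/\epsilon)$ iterations, where

$$
T^\star(\epsilon)=\frac{L\Delta\sigma^2}{n\epsilon^2}+L\Delta\min\Bigl\{\frac{\zeta^{1/3}}{\rho^{2/3}\epsilon^{7/6}},\ \frac{\zeta^{1/2}}{\rho^{1/2}\epsilon^{5/4}}\Bigr\}.\tag{10}
$$

Call $W$ *vertex-transitive* if the permutations that preserve it act transitively on the agents. Rings, tori and hypercubes with uniform weights are examples.

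**Theorem 3 (Lower bound).** Let $W$ be vertex-transitive and satisfy Assumption 4 with $\lambda_2=1-\rho\ge1/2$. Let $L,\Delta>0$, let $\sigma,\zeta\ge0$, and let $0<\epsilon\le c\rho L\Delta$. There is a problem satisfying Assumptions 1–6 with the following property. For every $\eta,\beta_1,\beta_2$ and all nonincreasing schedules $(a_k)$ and $(b_k)$, DPA has

$$
\mathbb E\|\nabla f(\bar x_k)\|^2>\epsilon\qquad\text{for all }k\le c\,T^\star(\epsilon).
$$

Nonincreasing schedules include constant ones and the coefficient schedules in the experiments of [1].

**Corollary 2 (Tight complexity).** Suppose also that $\lambda_n\ge-1/2$ and $\epsilon\le\zeta^2n^{-6/5}$. Consider the least $T$ for which some such tuning of DPA guarantees $\mathcal G_T\le\epsilon$ on every admissible problem. This number is within absolute constant factors of $T^\star(\epsilon)$.

**Remark 2.** Both components of DPA are needed for the exponent $7/6$ in (10). Fix $W,L,\Delta$ and $\zeta>0$, and let $\sigma=0$. Consider the restrictions $\beta_1\le1/2$ and $b_k\ge b_{\min}$, with $b_{\min}>0$ fixed. Either one raises the lower bound to order $\epsilon^{-5/4}$. Both together, as in the theory of [1], raise it to order $\epsilon^{-3/2}$, which corresponds to the rate $T^{-2/3}$. See Appendix D.3.

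### 3.4 Unbounded heterogeneity and time-varying networks

**Theorem 4 (No heterogeneity bound).** In the setting of Theorem 2, drop Assumption 3 and put $\zeta_0=\zeta(x_0)$. For each $T$ there is an $h$ such that (7) gives

$$
\mathcal G_T\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+\frac{L\Delta}{\sqrt\rho\,T^{3/4}}+\mathcal H_T(\zeta_0)+\frac{\Lambda L\Delta}{T}.
$$

In particular, the transient time is $O(n^2/\rho^2)$.

**Theorem 5 (Time-varying networks).** Let iteration $k$ of DPA use a deterministic doubly stochastic matrix $W_k$, and put $J=\frac1n\mathbf 1\mathbf 1^\top$. Keep Assumptions 1–3, 5 and 6. Suppose that, for some $\rho\in(0,1]$,

$$
\sum_{t\ge1}\sup_k\|W_kW_{k+1}\cdots W_{k+t-1}-J\|_2\le\frac1\rho .
$$

This holds, for example, if $\|W_k-J\|_2\le1-\rho$ for all $k$. Then for each $T$ there are constant parameters for which

$$
\mathcal G_T\lesssim\sqrt{\frac{L\Delta\sigma^2}{nT}}+(\zeta^2+\sigma^2)^{1/7}\Bigl(\frac{L\Delta}{\rho T}\Bigr)^{6/7}+\frac{L\Delta}{\rho T}.
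$$

## 4 Conclusion

The admissible momentum of DPA is set by the smallest eigenvalue of the mixing matrix. Within this range, momentum and primal averaging together reduce the heterogeneity term to order $T^{-6/7}$, and no tuning with nonincreasing schedules does better. The same effect gives linear speedup without a heterogeneity bound.

Our tuning uses the horizon and the problem constants. We have not proved lower bounds for non-monotone schedules, for varying learning rates or for DPA-1G. We also do not know whether Theorems 4 and 5 are tight.

## A Additional notation

Write $A^\perp=A(I-J)$, where $J=\frac1n\mathbf 1\mathbf 1^\top$. Let $D_k=[\nabla f_1(z_1^k),\dots,\nabla f_n(z_n^k)]$ be the conditional mean of $G_k$. For sequences of random vectors and matrices, put

$$
\|v\|_T^2=\frac1T\sum_{k<T}\mathbb E\|v_k\|^2,\qquad\|A\|_T^2=\frac1{nT}\sum_{k<T}\mathbb E\|A_k\|_F^2.
$$

By Assumptions 1 and 2 and induction on $k$, these norms are finite for all sequences of the algorithm. For a function on the unit circle, $\|\cdot\|_\infty$ is its maximum modulus and $\|\cdot\|_2^2$ is its mean squared modulus.

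**Lemma 1.** (i) If $\|v'_k\|\le\sum_{t\le k}c_t\|v_{k-t}\|$ with constants $c_t\ge0$, then $\|v'\|_T\le(\sum_tc_t)\|v\|_T$.

(ii) Let $K(w)=\sum_{t\ge0}K_tw^{-t}$ be rational with all poles in the open unit disc, and let $v'_k=\sum_{t\le k}K_tv_{k-t}$. Then $\|v'\|_T\le\|K\|_\infty\|v\|_T$. If the $v_k$ are martingale differences with $\mathbb E\|v_k\|^2\le\sigma^2$, then $\|v'\|_T\le\|K\|_2\,\sigma$.

*Proof.* Part (i) is Minkowski's inequality. For the first claim in (ii), set $v_k=0$ for $k\ge T$ and apply Parseval's identity on each sample path. For the second, orthogonality gives $\mathbb E\|v'_k\|^2\le\sigma^2\sum_tK_t^2=\sigma^2\|K\|_2^2$. ∎

Let $\varphi_j$ be orthonormal eigenvectors of $W$, so that $\|A^\perp\|_T^2=\frac1n\sum_{j\ge2}\|A\varphi_j\|_T^2$. Fix $j\ge2$ and $\lambda=\lambda_j$. The *mode* $\lambda$ consists of $y_k=Y_k\varphi_j$ and the similarly defined $x_k,z_k,u_k,g_k$. Its state is zero at $k=0$, and

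$$
y_{k+1}=\lambda(y_k-\eta\beta_1u_k-\eta g_k),\qquad\eta u_{k+1}=(1-\beta_2)\eta u_k+\beta_2(y_k-y_{k+1}).\tag{11}
$$

Take generating functions in $w^{-1}$ and eliminate $u$. This shows that $y$ is the output of the filter $-\eta H_\lambda$ applied to $g$, where

$$
H_\lambda(w)=\frac{\lambda(w-1+\beta_2)}{p(w)},\qquad p(w)=(w-1)(w-q)+\mu w,\qquad q=\lambda(1-\tau),\quad\mu=\beta_2(1-\lambda).\tag{12}
$$

We define $\Gamma=\max_{j\ge2}\|H_{\lambda_j}\|_\infty$.

**Lemma 2.** Under (4), both roots of $p$ lie in the open unit disc, for every $j\ge2$.

*Proof.* For a real monic quadratic, this property is equivalent to $|p(0)|<1$, $p(1)>0$ and $p(-1)>0$. Here $p(0)=q$ and $p(1)=\mu$, so the first two conditions hold. Moreover,

$$
p(-1)=2(1+q)-\mu=(2-\beta_2)(1+\lambda)+2\beta_1\beta_2\lambda .
$$

This is increasing in $\lambda$, and it is positive at $\lambda_n$ by (4). ∎

## B Proof of Theorem 1

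### B.1 Step 1: auxiliary iterate and descent

This step uses only the double stochasticity of the mixing matrices, so it also applies in the setting of Theorem 5. Put

$$
\hat x_k=x_0-\tilde\eta\sum_{j<k}\bar g_j,\qquad B=\|\bar d\|_T,\qquad E=L\max\{\|X^\perp\|_T,\|Z^\perp\|_T\}.
$$

**Lemma 3.** For each $v\in\{x,y,z\}$ there are deterministic $c^v_{kj}\in[0,1]$ such that

$$
\bar v_k=x_0-\tilde\eta\sum_{j<k}(1-c^v_{kj})\bar g_j,\qquad\text{with }c^y_{kj}=\beta_1(1-\tau)^{k-1-j}.\tag{13}
$$

If $h\le\frac18\min\{\tau,a_{\min}\}$, then $L^2\|\bar v-\hat x\|_T^2\le\frac18B^2+\frac{h\sigma^2}{2n}$.

*Proof.* Averaging (1) gives

$$
\bar y_{k+1}=\bar y_k-\eta(\beta_1\bar u_k+\bar g_k),\qquad\bar u_{k+1}=(1-\tau)\bar u_k+\beta_2\bar g_k.
$$

Solving these recursions gives (13) for $y$. Set $c^x_{jj}=c^y_{jj}=1$. By (2),

$$
c^x_{k+1,j}=(1-a'_{k+1})c^x_{kj}+a'_{k+1}c^y_{k+1,j}.
$$

Since $c^y_{kj}$ is nonincreasing in $k$, induction gives $c^y_{kj}\le c^x_{kj}\le1$. The coefficient $c^z_{kj}$ lies between $c^y_{kj}$ and $c^x_{kj}$.

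Replacing $a'_{k+1}$ by $a_{\min}$ can therefore only increase the right side above. Hence $c^v_{kj}\le c_{k-j}\le1$, where

$$
c_0=1,\qquad c_{t+1}=(1-a_{\min})c_t+a_{\min}\beta_1(1-\tau)^t.
$$

Summing this recursion gives

$$
S:=\sum_{t\ge1}c_t=\frac{1-a_{\min}}{a_{\min}}+\frac{\beta_1}{\tau}\le\frac1{4h}.
$$

Now $\bar v_k-\hat x_k=\tilde\eta\sum_{j<k}c^v_{kj}\bar g_j$. Split $\bar g_j$ into $\bar d_j$ and a martingale difference with second moment at most $\sigma^2/n$. Lemma 1(i) and orthogonality give

$$
L^2\|\bar v-\hat x\|_T^2\le2h^2S^2B^2+2h^2S\,\frac{\sigma^2}{n}\le\frac{B^2}{8}+\frac{h\sigma^2}{2n}.\qquad∎
$$

**Proposition 1.** Let Assumptions 1, 2, 5 and 6 hold, and let $h\le\frac18\min\{\tau,a_{\min}\}$. Suppose that

$$
E\le\kappa\|D^\perp\|_T+\nu\sigma\tag{14}
$$

for some $\kappa\in[0,\frac12]$ and $\nu\ge0$. Put $\zeta_T=\|\zeta(\bar z)\|_T$. Then

$$
\mathcal G_T+B^2\le\frac{4L\Delta}{hT}+\frac{4h\sigma^2}{n}+16(\kappa\zeta_T+\nu\sigma)^2.\tag{15}
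$$

*Proof.* By smoothness and Assumption 2,

$$
\mathbb Ef(\hat x_{k+1})\le\mathbb Ef(\hat x_k)-\tilde\eta\,\mathbb E\langle\nabla f(\hat x_k),\bar d_k\rangle+\frac{\tilde\eta h}{2}\Bigl(\mathbb E\|\bar d_k\|^2+\frac{\sigma^2}{n}\Bigr).
$$

Use $2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2$ and sum over $k<T$:

$$
\|\nabla f(\hat x)\|_T^2+(1-h)B^2\le\frac{2L\Delta}{hT}+\frac{h\sigma^2}{n}+\|\nabla f(\hat x)-\bar d\|_T^2.
$$

By Jensen's inequality and smoothness, the last term is at most $L^2\|\bar z-\hat x\|_T^2+L^2\|Z^\perp\|_T^2$. Lemma 3 and $h\le\frac18$ then give

$$
\|\nabla f(\hat x)\|_T^2+\frac34B^2\le\frac{2L\Delta}{hT}+\frac{3h\sigma^2}{2n}+E^2.
$$

Comparing each gradient in $\mathcal G_T$ with $\nabla f(\hat x_k)$ and using Lemma 3 again, we get

$$
\mathcal G_T\le2\|\nabla f(\hat x)\|_T^2+\frac14B^2+\frac{h\sigma^2}{n}+2E^2.
$$

The last two displays imply $\mathcal G_T+B^2\le\frac{4L\Delta}{hT}+\frac{4h\sigma^2}{n}+4E^2$.

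Finally, comparing $\nabla f_i(z_i^k)$ with $\nabla f_i(\bar z_k)$ gives $\|D^\perp\|_T\le\zeta_T+E$. Inserting this into (14) yields $E\le2(\kappa\zeta_T+\nu\sigma)$. ∎

### B.2 Step 2: consensus error bound

*Proof of Theorem 1(i).* Lemma 2 shows that $\Gamma<\infty$. In each mode, Lemma 1(ii) gives $\|y\|_T\le\eta\Gamma\|g\|_T$. Unrolling (2) gives

$$
\|x_k\|\le2a_{\max}\sum_{t\le k}(1-\rho)^{\lfloor t/m\rfloor}\|y_{k-t}\|.
$$

Hence $\|x\|_T\le(2ma_{\max}/\rho)\|y\|_T$. Also $\|z\|_T\le b_{\max}\|y\|_T+\|x\|_T$.

Summing squares over the modes gives $E\le\kappa\|G^\perp\|_T\le\kappa(\|D^\perp\|_T+\sigma)$. Thus (14) holds with $\nu=\kappa$. Since $\zeta_T\le\zeta$, (15) implies (5). ∎

*Proof of Theorem 1(ii).* Take $d=1$ and $f_i(x)=\zeta\sqrt n\,(\varphi_n)_i\,x$. Then $f=0$, and mode $\lambda_n$ receives the constant input $g_k=\zeta\sqrt n$.

Since $p(-1)<0$, we have $\lambda_n\ne0$, and $p$ has a root $r<-1$. The numerator of $H_{\lambda_n}$ does not vanish at $r$. So the generating function $-\eta\zeta\sqrt n\,H_{\lambda_n}(w)\,w/(w-1)$ of $y$ has a pole outside the closed unit disc, and $y$ is unbounded. By (2), $|\lambda_n|a_{\min}|y_{k+1}|\le|x_{k+1}|+|x_k|$, so $x$ is unbounded too. ∎

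## C Proof of Theorem 2

Take $c\le1/32$, so that $h\le1/32$. Under (7), $a_k=a:=8h=\tau$. For $\lambda\ge-1/2$ we have

$$
p(-1)=\tfrac32(1+\lambda)+\beta_1\lambda\ge\tfrac14,
$$

so (4) holds. Appendix B.2 bounded the momentum filter and the averaging filter separately. Here we bound their product.

### C.1 The combined filter

Fix a mode $\lambda=\lambda_j$. The quantities in (12) satisfy

$$
q\ge-\tfrac12,\qquad\tfrac12\rho_j\le\mu\le\min\{\tfrac34,1-q\},\qquad1-|q|\ge\max\{\rho_j,\tau\}\ge\tfrac12(\rho_j+h).
$$

Call a function $F$ on the unit circle *controlled* if

$$
\|F\|_\infty\lesssim\frac1{\rho_j+h}\qquad\text{and}\qquad\|F\|_2^2\lesssim\frac1{\rho_j+h}.
$$

The constant $1$ is controlled, and so is the sum of two controlled functions.

**Lemma 4.** Let $R\ge-1/2$ and $|R|\le|q|$. Then $\dfrac{\mu}{p(w)}$ and $\dfrac{\mu}{p(w)(w^m-R)}$ are controlled.

*Proof.* Write $w=e^{\mathrm i\omega}$ with $|\omega|\le\pi$, and let $s=\sin^2(\omega/2)$. Then

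$$
p(w)/w=\mu(1-s)-p(-1)s+\mathrm i(1-q)\sin\omega.\tag{16}
$$

We first show that $V=|w-1|/|p|$ is controlled. The imaginary part of (16) gives $|\sin\omega|/|p|\le1/(1-q)$. It also gives

$$
\operatorname{Re}\frac{w^2-1}{p(w)}=\frac{2(1-q)\sin^2\omega}{|p|^2}.
$$

By Lemma 2, $(w^2-1)/p$ is analytic on $|w|\ge1$, and it equals $1$ at infinity. Its mean over the circle is therefore $1$, so

$$
\Bigl\|\frac{\sin\omega}{p}\Bigr\|_2^2=\frac1{2(1-q)}.
$$

If $s\le15/16$, then $|w-1|=2\sqrt s\le4|\sin\omega|$. If $s>15/16$, the real part of (16) is at most $\frac3{64}-\frac{15}{64}=-\frac3{16}$, so $V\le11$. In both cases

$$
V\le\frac{4|\sin\omega|}{|p|}+11.
$$

Thus $V$ is controlled, and $\|V\|_\infty\lesssim1/(1-q)$.

Next, the identity $\mu w=p(w)-(w-1)(w-q)$ gives

$$
\frac{\mu}{|p|}\le1+|w-q|\,V.\tag{17}
$$

Since $|w-q|\le2$, this proves the first claim.

For the second claim, the function $1/|w^m-R|$ has maximum $1/(1-|R|)$ and mean square $1/(1-R^2)$. It is therefore controlled. We distinguish two ranges of $\omega$.

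*Case $|\omega|\le\pi/m$.* Here $|w-1|\le|w^m-1|$. Since $q,R\ge-1/2$, each of $1-q$ and $1-R$ is at most $3(1-|R|)\le3|w^m-R|$. Therefore

$$
|w-q|\le|w^m-R|+(1-R)+(1-q)\le7|w^m-R|.
$$

By (17),

$$
\frac{\mu}{|p|\,|w^m-R|}\le\frac1{|w^m-R|}+7V.
$$

*Case $|\omega|>\pi/m$.* Here $|w-1|\ge2/m$. Since $\mu\le1-q$, we get $\mu/|p|=\mu V/|w-1|\lesssim1$.

In both cases the function is at most a constant times $1/|w^m-R|+V$, which is controlled. ∎

**Proposition 2.** Under (7), with $h\le1/32$ and $\lambda_n\ge-1/2$, inequality (14) holds with

$$
\kappa\lesssim\frac{h^3}{\rho(\rho+h)},\qquad\nu^2\lesssim\frac1n\sum_{j\ge2}\frac{h^6}{\rho_j^2(\rho_j+h)}.\tag{18}
$$

Assumption 3 is not needed for this.

*Proof.* Work in mode $\lambda=\lambda_j$, and extend all sequences by zero to negative times. Unroll $m$ steps of (2). For $k\equiv r\pmod m$ this gives

$$
x_k=Rx_{k-m}+\sum_{t=0}^{m-1}e_{r,t}\,y_{k-t},\qquad|e_{r,t}|\le2a.
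$$

Here $R=\lambda(1-a)$ for DPA and $R=\lambda(1-a)^{m+1}$ for DPA-1G. Since $a=\tau$, Lemma 4 applies to $R$.

At the times $k\equiv r$, the sequence $x$ agrees with the output of the filter

$$
K_r(w)=-\eta H_\lambda(w)\,\frac{\sum_te_{r,t}w^{-t}}{1-Rw^{-m}}
$$

applied to $g$. So $\|x\|_T$ is at most the sum of the norms of these $m$ outputs. Also $\|z\|_T\le a\|y\|_T+\|x\|_T$, and $ay$ is the output of the filter $-a\eta H_\lambda$.

We have $L\eta a=128h^3$ and

$$
|H_\lambda|\le\frac{3}{2|p|}\le\frac3{\rho_j}\cdot\frac{\mu}{|p|}.
$$

By Lemma 4, each of the $m+1$ filters, multiplied by $L$, equals $h^3/\rho_j$ times a controlled function.

Split $g_k=D_k\varphi_j+(G_k-D_k)\varphi_j$. The second part is a martingale difference. By conditional independence, its second moment is at most $\sum_i(\varphi_j)_i^2\sigma^2=\sigma^2$. Lemma 1(ii) gives

$$
L\max\{\|x\|_T,\|z\|_T\}\lesssim\frac{h^3}{\rho_j(\rho_j+h)}\|D\varphi_j\|_T+\frac{h^3}{\rho_j\sqrt{\rho_j+h}}\,\sigma.
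$$

Square this inequality, sum over $j\ge2$ and divide by $n$. ∎

### C.2 Proof of Theorem 2 and Corollary 1

Let $h\le c/\Lambda$. Then $\kappa\lesssim h^2/\rho\le c^2$, so $\kappa\le\frac12$ if $c$ is small enough. By the definition of $\Lambda$,

$$
\nu^2\lesssim\frac hn\min\Bigl\{h^4\sum_{j\ge2}\rho_j^{-2},\ h^5\sum_{j\ge2}\rho_j^{-3}\Bigr\}\le\frac hn.
$$

Propositions 1 and 2, with $\zeta_T\le\zeta$, now give (8).

Choose

$$
h=\min\Bigl\{\frac c\Lambda,\ \sqrt{\frac{nL\Delta}{\sigma^2T}},\ \max\Bigl\{\Bigl(\frac{\rho^4L\Delta}{\zeta^2T}\Bigr)^{1/7},\Bigl(\frac{\rho^2L\Delta}{\zeta^2T}\Bigr)^{1/5}\Bigr\}\Bigr\},\tag{19}
$$

where a fraction with zero denominator is read as $+\infty$. The last term of (8) is at most $\zeta^2\min\{h^6/\rho^4,h^4/\rho^2\}$. Hence every term of (8) is at most $L\Delta/(hT)$, and substituting (19) gives (9).

For Corollary 1, the two branches of $\mathcal H_T$ are $O(1/\sqrt{nT})$ when $T\ge n^{7/5}\rho^{-8/5}$ and $T\ge n^{5/3}\rho^{-4/3}$, respectively. The last term of (9) requires $T\ge n\Lambda^2$. Either threshold implies this, because $n\Lambda^2\le\min\{n^{7/5}\rho^{-6/5},n^{3/2}\rho^{-1}\}$. ∎

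## D Proof of Theorem 3

We build one problem for each term of (10) and use the one whose term is larger. Put $\lambda=1-\rho\ge\frac12$ and $k_0=\lceil7/\rho\rceil$.

### D.1 Step 1: disagreement under a constant input

**Lemma 5.** Consider a scalar mode $\lambda$ of DPA with constant input $g_k=-\Xi<0$ and nonincreasing $a_k$. For all $k\ge2k_0$,

$$
z_k\ge\gamma_k:=\frac{\eta\Xi}{16\rho}\Bigl(b_{k+1}+\frac{a_{k+1}}{\rho+a_{k+1}}\Bigr).
$$

*Proof.* Put $y_\infty=\eta\Xi\lambda/\rho$, $\psi_k=1-y_k/y_\infty$ and $\xi_k=\eta u_k/y_\infty$. By (11), $\psi_0=1$, $\xi_0=0$ and

$$
\psi_{k+1}=\lambda(\psi_k+\beta_1\xi_k),\qquad\xi_{k+1}=(1-\beta_2)\xi_k+\beta_2\delta_k,\qquad\text{where }\delta_k=\psi_{k+1}-\psi_k.
$$

*First, $y_k\ge0$ for all $k$.* Since $\frac\rho\lambda\psi_{k+1}=\beta_1\xi_k-\delta_k$, we have

$$
\frac\rho\lambda(\psi_{k+1}^2-\psi_k^2)\le\frac{2\rho}{\lambda}\psi_{k+1}\delta_k=2\beta_1\xi_k\delta_k-2\delta_k^2\le\xi_k^2-\delta_k^2.
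$$

By convexity, $(\xi_{k+1}^2-\xi_k^2)/\beta_2\le\delta_k^2-\xi_k^2$. So $\frac\rho\lambda\psi_k^2+\xi_k^2/\beta_2$ is nonincreasing, and $|\psi_k|\le1$.

*Second, $y_k\ge y_\infty/2$ for $k\ge k_0$.* The linear system for $(\psi,\xi)$ has characteristic polynomial $p$, and $\psi_1=\lambda$. The roots $r_1,r_2$ of $p$ have positive sum and product $q\ge0$.

If the roots are real, they are nonnegative. From $\psi_{k+1}-r_1\psi_k=(\lambda-r_1)r_2^k$ we get

$$
\psi_{k+1}-\lambda^{k+1}=r_1(\psi_k-\lambda^k)-(\lambda-r_1)(\lambda^k-r_2^k).
$$

The last product is nonnegative, because $(\lambda-r_1)(\lambda-r_2)=p(\lambda)=\rho\lambda\beta_1\beta_2\ge0$. Hence $\psi_k\le\lambda^k$, which is at most $e^{-7}$ for $k\ge k_0$.

If the roots are nonreal, write them as $\sqrt q\,e^{\pm\mathrm i\omega}$. Then

$$
\psi_k=q^{k/2}\cos k\omega+(\lambda-\sqrt q\cos\omega)\,q^{(k-1)/2}\,\frac{\sin k\omega}{\sin\omega}.
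$$

Since $1-q\ge\rho$, the number $\lambda-\sqrt q\cos\omega=\frac12(1-q+\beta_2\rho)-\rho$ has modulus at most $1-q$. With $t=k(1-q)\ge7$, we obtain

$$
|\psi_k|\le(1+t)e^{(1-t)/2}\le8e^{-3}<\tfrac12.
$$

*Third, we bound $x_k$.* Fix $k\ge2k_0$ and put $a=a_{k+1}$. By the first part, all $x_j$ are nonnegative. Define

$$
x'_{k_0}=0,\qquad x'_{j+1}=\lambda\bigl((1-a)x'_j+ay_\infty/2\bigr).
$$

Then $x'_j\le y_\infty/2$. Since $a_{j+1}\ge a$ for $j<k$, the second part and induction give $x_j\ge x'_j$ for $k_0\le j\le k$. Thus

$$
x_k\ge\frac{y_\infty}{2}\cdot\frac{\lambda a}{\rho+\lambda a}\,(1-\lambda^{k_0})\ge\frac{y_\infty}{8}\cdot\frac{a}{\rho+a}.
$$

It follows that

$$
z_k=b_{k+1}y_k+(1-b_{k+1})x_k\ge\frac{y_\infty}8\Bigl(b_{k+1}+\frac a{\rho+a}\Bigr).
$$

Finally, $y_\infty\ge\eta\Xi/(2\rho)$. ∎

### D.2 Step 2: a chain with a gate

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(t)=\pi+2\arctan t$. Then $0<\Phi<2\pi$ and $\Phi'>0$, and $\Phi'\ge1$ on $[0,1]$.

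For $s\in\mathbb R^{2N+1}$ and $v\in\mathbb R^n$, with the convention $s_0=1$, define

$$
Q(s,v)=-\sum_{j=1}^{2N+1}\chi_j(v)\,\Psi(s_{j-1})\,\Phi(s_j),\qquad\chi_j(v)=\begin{cases}1-\Psi(\|v\|),&j=N+1,\\1,&\text{otherwise.}\end{cases}
$$

We call the term $j=N+1$ the *gate*.

**Lemma 6.** There are absolute constants $\ell,C_0\ge1$ such that:

(a) $Q$ is $\ell$-smooth, $-C_0\le\partial_{s_j}Q\le0$ for all $j$, and $Q(0)-\inf Q\le2\pi(2N+1)$.

(b) If $j\ge1$ and $s_l\le\frac12$ for all $l\ge j$, then $\partial_{s_l}Q=0$ for all $l>j$.

(c) If $s\ge0$ and $s_{2N+1}=0$, then $\|\nabla_sQ(s,0)\|\ge1$.

*Proof.* Each term of $Q$ has first and second derivatives bounded by an absolute constant. The odd terms depend on disjoint sets of variables, and so do the even terms. This gives smoothness. Moreover,

$$
\partial_{s_j}Q=-\chi_j\Psi(s_{j-1})\Phi'(s_j)-\chi_{j+1}\Psi'(s_j)\Phi(s_{j+1}),
$$

where the second term is absent for $j=2N+1$. This formula and $0<\Phi<2\pi$ give the rest of (a), and (b). For (c), let $j$ be the first index with $s_j<1$. Then $\partial_{s_j}Q(s,0)\le-\Phi'(s_j)\le-1$. ∎

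Set $N=\lfloor L\Delta/(24\pi\ell\epsilon)\rfloor$. If $c$ is small enough, then $N\ge2k_0$ and $N\gtrsim L\Delta/\epsilon$. For the functions $Q_i$ chosen below, we start at the origin and use

$$
f_i(x)=\frac{4\epsilon\ell}{L}\,Q_i\Bigl(\frac{Lx}{2\ell\sqrt\epsilon}\Bigr).
$$

Then $\nabla f_i=2\sqrt\epsilon\,\nabla Q_i$, and Assumptions 1 and 5 follow from Lemma 6(a). After rescaling, DPA on $(f_i)$ is DPA on $(Q_i)$ with learning rate $\eta L/\ell$. Since $\eta$ is arbitrary, we work with $(Q_i)$ and call its learning rate $\eta$ again.

### D.3 The heterogeneity term

Assume $\zeta>0$. Let $\Pi$ be the orthogonal projector onto the $\lambda$-eigenspace of $W$. It is a polynomial in $W$, so by vertex-transitivity all its columns have the same nonzero norm. Normalize the columns to unit vectors $\theta_1,\dots,\theta_n$. They satisfy

$$
\sum_i\theta_i=0,\qquad\sum_jW_{ji}\theta_j=\lambda\theta_i.
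$$

Use exact gradients of

$$
Q_i(s,v)=Q(s,v)-\Xi\langle\theta_i,v\rangle,\qquad\Xi=\frac{\zeta}{2\sqrt\epsilon}.
$$

The average of the $Q_i$ is $Q$, and the rescaled problem satisfies Assumption 3.

Consider the matrices whose $i$-th column is $(s,\alpha\theta_i)$, with a common vector $s$ and a common scalar $\alpha$. They form a subspace on which $W$ acts by $(s,\alpha)\mapsto(s,\lambda\alpha)$. Taking local gradients also preserves this subspace, because $Q$ is radial in $v$. So all iterates lie in it.

Consequently the agents agree on $s$, and the scalars $\alpha$ form a mode $\lambda$ of DPA. The input of this mode is $-\Xi$ whenever the gate has zero gradient. Moreover, $\bar x_k$ has the form $(s,0)$, and $s\ge0$ by (13) and Lemma 6(a).

Let $K\in[0,\infty]$ be the first $k$ with $\gamma_k<1$. Let $t_j\in[0,\infty]$ be the first iteration at which some $\partial_{s_l}Q$ with $l\ge j$ is nonzero at the query points. For $k\le t_j$, all iterates vanish in the coordinates $l\ge j$.

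*The gate blocks progress before time $K$.* We show by induction on $k<K$ that the terms $j\ge N+1$ of $Q$ have zero gradient at the query points of iteration $k$. Suppose this holds for all earlier iterations. Then the query has $s_l=0$ for $l>N$, which handles the terms $j>N+1$. For the gate there are two cases.

- If $k<N$, Lemma 6(b) shows that only the first $k$ coordinates of $s$ can be nonzero. So $s_N=0$.
- If $k\ge N$, the mode has so far received the input $-\Xi$. Since $N\ge2k_0$, Lemma 5 gives $\|v\|\ge\gamma_k\ge1$.

In both cases the gate has zero gradient. Hence $t_{N+1}\ge K$.

*Progress is slow after time $K$.* Suppose $K<\infty$, and put $a=a_{K+1}$ and $b=b_{K+1}$. These numbers bound all later coefficients, and

$$
\eta\Bigl(b+\frac a{\rho+a}\Bigr)<\frac{16\rho}{\Xi}.\tag{20}
$$

Let $N+1\le j\le2N$ with $t_{j+1}<\infty$, and put $t=t_{j+1}-t_j$. At iteration $t_{j+1}$ the query vanishes in the coordinates $l>j$. Lemma 6(b) then forces $s_j>\frac12$.

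In (13), a gradient that is $r$ iterations old enters $\bar y$ with weight

$$
\tilde\eta\bigl(1-\beta_1(1-\tau)^{r-1}\bigr)\le\tilde\eta\bigl(1-\beta_1+(r-1)\tau\bigr)\le\eta r.
$$

So up to time $t_{j+1}$, coordinate $j$ of $\bar y$ is at most $C_0\eta t^2$. The same coordinate of $\bar x$ is at most $\min\{1,at\}\,C_0\eta t^2$. A minimum is at most a weighted mean, so

$$
\min\{1,at\}\le\frac{a\cdot1+\rho\cdot at}{a+\rho}=\frac{a}{\rho+a}(1+\rho t).
$$

Together with (20), this gives

$$
\frac12<s_j\le C_0\eta t^2\bigl(b+\min\{1,at\}\bigr)\le\frac{16C_0}{\Xi}\,(\rho t^2+\rho^2t^3).\tag{21}
$$

Therefore $t\gtrsim\min\{(\Xi/\rho)^{1/2},(\Xi/\rho^2)^{1/3}\}$.

Summing over the $N$ values of $j$ shows that $t_{2N+1}$ is at least a constant times the second term of (10). This also holds if $K$ or some $t_j$ is infinite. For every $k\le t_{2N+1}$, Lemma 6(c) gives $\|\nabla f(\bar x_k)\|^2\ge4\epsilon$.

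*Proof of Remark 2.* If $\beta_1\le\frac12$, all weights in (13) are at most $2\eta$. We may then replace $\eta t^2$ by $2\eta t$ in (21). If $b\ge b_{\min}$, then (20) gives $\eta<16\rho/(b_{\min}\Xi)$, and we use $b+\min\{1,at\}\le2$ in (21). For fixed $\rho$ and $b_{\min}$, either change forces $t$ to be at least of order $\Xi^{1/2}$, and both together force order $\Xi$. Multiplying by $N$ gives the orders $\epsilon^{-5/4}$ and $\epsilon^{-3/2}$. ∎

### D.4 The noise term and Corollary 2

We use the argument of [19]. Assume $\sigma>0$, give every agent the function $Q_i(s)=Q(s,0)$, and put $p_0=\min\{1,4\epsilon C_0^2/\sigma^2\}$.

At a query whose last nonzero coordinate is $j$, with $j=0$ for the origin, the oracle multiplies coordinate $j+1$ of the gradient by $\xi/p_0$. Here $\xi$ is an independent Bernoulli variable with mean $p_0$. The other coordinates are exact. The oracle is unbiased, and its variance after rescaling is at most $4\epsilon C_0^2(1-p_0)/p_0\le\sigma^2$.

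Let $I_k$ be the largest index at which some stochastic gradient before iteration $k$ is nonzero, or $0$ if there is none. By Lemma 6(b), $I_{k+1}\le I_k+1$. An increase requires some agent to draw $\xi=1$. Hence $\mathbb EI_k\le knp_0$.

For $k\le N/(np_0)$, Markov's inequality gives $I_k\le2N$ with probability at least $\frac12$. All stochastic gradients are coordinatewise nonpositive, so $\bar x_k\ge0$ by (13). Lemma 6(c) now gives $\mathbb E\|\nabla f(\bar x_k)\|^2\ge2\epsilon$. Since $N/(np_0)\gtrsim L\Delta\sigma^2/(n\epsilon^2)$, this proves the first term of (10).

If $\sigma=\zeta=0$, the theorem concerns only $k=0$ and follows from Lemma 6(c). This completes the proof of Theorem 3. ∎

*Proof of Corollary 2.* If $\zeta^2/\epsilon\ge n^{6/5}$, the bounds on $\Lambda$ stated after (6) give

$$
\Lambda\le\min\{(\zeta^2/\epsilon)^{1/6}\rho^{-2/3},\ (\zeta^2/\epsilon)^{1/4}\rho^{-1/2}\}.
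$$

Thus $\Lambda L\Delta/\epsilon\le T^\star(\epsilon)$. Theorem 2 with constant $b_k$ gives the upper bound, and Theorem 3 gives the lower bound. ∎

## E Proofs of Theorems 4 and 5

*Proof of Theorem 4.* The function

$$
\zeta(x)=n^{-1/2}\bigl\|[\nabla f_1(x),\dots,\nabla f_n(x)]^\perp\bigr\|_F
$$

is $L$-Lipschitz. Apply (13), using the Cauchy–Schwarz inequality for the conditional means and orthogonality for the noise. This gives

$$
\zeta_T\le\zeta_0+L\|\bar z-x_0\|_T\le\zeta_0+hTB+h\sigma\sqrt{T/n}.
$$

So the last term of (15) is at most

$$
64\Bigl(\kappa^2\zeta_0^2+(\kappa hT)^2B^2+\frac{\kappa^2h^2T\sigma^2}{n}+\nu^2\sigma^2\Bigr).
$$

Let $h$ be the smaller of $c\sqrt\rho\,T^{-1/4}$ and the value (19) with $\zeta_0$ in place of $\zeta$. By (18), $\kappa hT\lesssim h^4T/\rho^2\le c^4$. Hence $\kappa hT\le\frac18$ and $\kappa\le\frac12$ for small $c$. The $B^2$ term is then absorbed by the left side of (15), and

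$$
\mathcal G_T\le\frac{4L\Delta}{hT}+\frac{8h\sigma^2}{n}+64(\kappa^2\zeta_0^2+\nu^2\sigma^2).
$$

As in Appendix C.2, the right side is $\lesssim L\Delta/(hT)$. Substituting $h$ gives the stated bound.

The new term is $O(1/\sqrt{nT})$ once $T\ge n^2/\rho^2$, and this threshold exceeds that of Corollary 1. ∎

*Proof of Theorem 5.* For $h\le\rho/64$, take

$$
\beta_2=\frac\rho4,\qquad\beta_1=1-\frac{32h}{\rho},\qquad\eta=\frac{32h^2}{\rho L},\qquad a_k=b_k=a=8h.
$$

These choices are consistent with (3), and $\tau=8h$. Unrolling (1) gives

$$
\begin{aligned}
Y_k^\perp&=-\eta\sum_{t=1}^k(\beta_1U_{k-t}^\perp+G_{k-t}^\perp)(W_{k-t}\cdots W_{k-1}-J),\\
\eta U_k^\perp&=-\beta_2Y_k^\perp+\beta_2^2\sum_{t=1}^k(1-\beta_2)^{t-1}Y_{k-t}^\perp,\\
X_k^\perp&=a\sum_{t=1}^k(1-a)^{t-1}Y_{k-t+1}^\perp(W_{k-t}\cdots W_{k-1}-J).
\end{aligned}
$$

Apply Lemma 1(i) to each line. The second line gives $\eta\|U^\perp\|_T\le2\beta_2\|Y^\perp\|_T$. The first line then gives

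$$
\|Y^\perp\|_T\le\frac12\|Y^\perp\|_T+\frac\eta\rho\|G^\perp\|_T.
$$

The third line gives $\|X^\perp\|_T\le\frac a\rho\|Y^\perp\|_T$, and hence $\|Z^\perp\|_T\le\frac{2a}\rho\|Y^\perp\|_T$.

Thus (14) holds with $\kappa=\nu=4L\eta a/\rho^2=1024(h/\rho)^3\le\frac12$. Proposition 1 yields

$$
\mathcal G_T\lesssim\frac{L\Delta}{hT}+\frac{h\sigma^2}{n}+\frac{h^6}{\rho^6}(\zeta^2+\sigma^2).
$$

The theorem follows by choosing

$$
h=\min\Bigl\{\frac\rho{64},\ \sqrt{\frac{nL\Delta}{\sigma^2T}},\ \Bigl(\frac{\rho^6L\Delta}{(\zeta^2+\sigma^2)T}\Bigr)^{1/7}\Bigr\}.\qquad∎
$$
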